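# HOW FAST MUST A SEQUENCE MIX TO BE CLOSE TO A LOCALLY DEPENDENT ARRAY?

Claude

*Autonomous unpublished manuscript*

We determine the rate of absolute regularity needed to replace a stationary sample of size $n$ by a locally dependent array of order $m(n)=o(n)$. Consider finite-valued sequences with $\beta(k)=O(e^{-a(k)})$, where $a(k)/k$ is nondecreasing and $a(2k)=O(a(k))$. Each of them agrees, with probability tending to one, with an array of order $O(m(n))$ if and only if $\liminf a(m(n))/n>0$. Thus the rate $\exp(-k^\gamma)$, $\gamma>1$, requires order $n^{1/\gamma}$ in the worst case. For real sequences with a moment of positive order, a uniform error $o_p(n^{-\varepsilon})$ is attainable if $\beta(k)=O(k^{-Ck})$ for every $C$, and no single $C$ is enough. We also give an exact coupling for $\psi$-mixing sequences.

Key words: local dependence of order $m(n)$, absolute regularity, $\psi$-mixing, coupling, total variation.

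AMS Subject Classification: Primary 60G10, secondary 62M10.

## 1. Introduction and Motivation

A time series can be studied through its mixing coefficients, or by comparing it with a process whose distant parts are exactly independent. Einmahl and Ruymgaart [8], following Chanda and Ruymgaart [7], take the second route. They work with triangular arrays whose $n$-th row is $(m(n)-1)$-dependent, where $m(n)/n\to0$. In their Section 6.2 such an array counts as a good approximation of $X_1,\dots,X_n$ if

$$\max_{1\le i\le n}|X_i-X_{n,i}|=o_p(n^{-\varepsilon})\qquad\text{for some }\varepsilon>0. \tag{1.1}$$

Their method covers linear processes that do not mix. Here we ask whether it also covers the processes that do mix, and with what order $m(n)$.

One might expect a very small order to suffice. Berbee's coupling [2] makes the odd blocks of length $m$ independent, and likewise the even blocks, at a cost of order $(n/m)\beta(m)$. Under exponential mixing this permits $m=O(\log n)$. However, it does not control the dependence between the two families of blocks.

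Exact local dependence turns out to be far more expensive. Our main result, in Section 5, says that for finite-valued sequences $\beta(m)$ must in general be *exponentially small in the sample size*, and that this suffices up to a constant factor in $m$. Under exponential mixing some order $o(n)$ always works, but no such order works for all sequences. In Section 6 we show that the threshold for (1.1) lies at factorial mixing rates. The upper bounds are derived in Section 3. The lower bounds rest on a construction given in Section 4.

Berkes, Hörmann and Schauer [4] obtain strong limit theorems with approximability by $m$-dependent processes as an assumption. The closest negative results that we know of concern exact representation. Burton, Goulet and Meester [6] construct a 1-dependent sequence that is not a block factor of an i.i.d. sequence. Berbee and Bradley [3] construct a sequence with a very strong mixing property that is not a function of a Harris chain. Our lower bounds exclude approximation, and they apply to all locally dependent arrays, stationary or not.

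## 2. The Distance to Local Dependence

A vector $(Y_i)$ is *$(m-1)$-dependent*, or *of order $m$*, if $(Y_i)_{i\le k}$ and $(Y_i)_{i\ge k+m}$ are independent for every $k$. As in [8], an array is *locally dependent* if its $n$-th row has order $m(n)=o(n)$. Rows need not be stationary, and the probability space may be enlarged.

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is strictly stationary with values in a standard Borel space. Intervals of indices consist of integers, and $\|\mu-\nu\|=\sup_H|\mu(H)-\nu(H)|$. Put

$$d_n(m)=\inf\big\{\|\mathcal L(X_1,\dots,X_n)-\mathcal L(Y_1,\dots,Y_n)\|:\ Y\text{ has order }m\big\}. \tag{2.1}$$

By maximal coupling, this is also the infimum of $\mathbf P\{X_i\ne Y_i\text{ for some }i\le n\}$. Coordinatewise maps preserve the order, so we may let $Y$ take values in the state space of $X$.

Compare the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ with the product of their laws. The distance between the two is $\beta(k)$. The least $\delta$ such that the former has a density in $[1-\delta,1+\delta]$ with respect to the latter is $\psi(k)$. The sequence is *absolutely regular* if $\beta(k)\to0$ and *$\psi$-mixing* if $\psi(k)\to0$; see Bradley [5].

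If $\mu,\nu$ are laws on a finite set and $\xi$ is a function on that set, the triangle inequality gives

$$\sum_z\mu(\xi=z)\,\|\mu(\cdot\mid\xi=z)-\nu(\cdot\mid\xi=z)\|\le2\|\mu-\nu\|. \tag{2.2}$$

Here the conditional distance is read as 1 when $\nu(\xi=z)=0$.

**Example 2.1.** Let $x,y$ be uniform on $\{1,\dots,N\}$ and $\sigma$ uniform on $\{\pm1\}^N$, all independent. Set
$$V=(x,\sigma_x,\sigma,\sigma_y,y).$$
When any coordinate is deleted, the parts on its two sides are within $1/N$ of independence.

Let $Y$ be 1-dependent and at distance $\delta<1/4$ from $V$. By (2.2) there is a $z$ for which the conditional distances given $x=z$ and given $y=z$ sum to at most $4\delta$. Condition on $Y_1=Y_5=z$. By 1-dependence, $(Y_2,Y_3)$ is affected only by the first condition and $(Y_3,Y_4)$ only by the second. Hence $Y_2\ne Y_4$ has probability at most $4\delta$. But $Y_2$ and $Y_4$ are still independent, and $Y_4$ is within $4\delta$ of a fair sign, so this probability is at least $1/2-4\delta$. Therefore $\delta\ge1/16$, however large $N$ is.

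Three incompatible bivariate marginals are a classical obstruction; see Vorob'ev [12]. Here they occur on a very rare event, which exact independence does not allow us to discard.

## 3. Construction of Approximating Arrays

The obstruction disappears when probabilities factorize with a small *relative* error. The proof defines a law by inclusion and exclusion, in the spirit of Shearer [11] and of Aaronson, Gilat, Keane and de Valk [1].

**Lemma 3.1.** *Let $V=(V_1,\dots,V_M)$. Suppose that, for each $j$, the joint law of $(V_i)_{i<j}$ and $(V_i)_{i>j}$ has a density in $[1-\delta,1+\delta]$ with respect to the product of their laws. Then $\mathcal L(V)$ is within $3M\delta^{1/M}$ of a 1-dependent law.*

*Proof.* We may assume that $\eta=3\delta^{1/M}<1$. For $I\subset\{1,\dots,M\}$ define a law $\mu_I$ on the coordinates outside $I$ as follows: the maximal runs of consecutive coordinates are independent, and each has its law under $V$. Define the signed measures

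$$\nu_J=\sum_{I\subset J}(-1)^{|J\setminus I|}(1-\eta)^{M-|I|}\,\mu_I|_{J^c}, \tag{3.1}$$

where the restriction denotes a marginal.

Let $r=|J\setminus I|$. Deleting the coordinates in $J\setminus I$ one at a time shows that $\mu_I|_{J^c}$ has a density between $(1-\delta)^r$ and $(1+\delta)^r$ with respect to $\mu_J$. This density differs from 1 by at most $2^r\delta$. With $s=|J|$, the density of $(1-\eta)^{s-M}\nu_J$ is therefore at least

$$\sum_{r=0}^s\binom sr\big\{(\eta-1)^r-2^r\delta\big\}=\eta^s-3^s\delta\ge0 .$$

So every $\nu_J$ is nonnegative. Möbius inversion gives

$$\sum_{J\subset I}\nu_J|_{I^c}=(1-\eta)^{M-|I|}\mu_I . \tag{3.2}$$

Taking $I=\{1,\dots,M\}$, we see that the masses of the $\nu_J$ sum to one.

Adjoin a symbol $*$. Define the law of $Y$ by letting $\nu_J$ describe the coordinates outside $J$ on the event $\{i:Y_i=*\}=J$. For sets $H_i$ not containing $*$, (3.2) reads

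$$\mathbf P\{Y_i\in H_i\text{ for all }i\notin I\}=(1-\eta)^{M-|I|}\mu_I\Big(\prod_{i\notin I}H_i\Big).$$

If $j\in I$, this is the product of the corresponding probabilities to the left and to the right of $j$. On each side these events form a generating $\pi$-system, so $Y$ is 1-dependent.

Finally, $\nu_\emptyset=(1-\eta)^M\mathcal L(V)$. After replacing $*$ by a fixed value, we obtain a 1-dependent law within $M\eta$ of $\mathcal L(V)$. □

**Theorem 3.1.** *Let $1\le\ell\le n$ and $M=\lceil n/\ell\rceil$. Then*

$$d_n(2\ell)\le3M\,\psi(\ell)^{1/M}. \tag{3.3}$$

*If $X_0$ takes at most $q$ values, then also*

$$d_n(2\ell)\le4M\,\{q^n\beta(\ell)\}^{1/(2M)}. \tag{3.4}$$

*Proof.* Divide the sample into $M$ blocks of length $\ell$, the last possibly shorter. A 1-dependent vector of blocks has order $2\ell$ in the original indices. Thus (3.3) follows from Lemma 3.1.

For (3.4), put $\eta=\{q^n\beta(\ell)\}^{1/(2M)}$. We may assume $0<\eta<1$. Replace each block independently, with probability $\eta$, by a uniformly distributed block. This changes the law by at most $M\eta$.

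The parts on the two sides of any block remain within $\beta(\ell)$ of independence. The product of their laws now gives every configuration mass at least $\eta^Mq^{-n}$. Hence Lemma 3.1 applies with $\delta=\beta(\ell)q^n\eta^{-M}=\eta^M$, at a further cost of $3M\eta$. □

**Corollary 3.1.** *If $X$ is $\psi$-mixing, then $d_n(m(n))\to0$ for some $m(n)=o(n)$. If $\psi(k)$ decays exponentially, one can take $m(n)=O(\sqrt{n\log n})$.*

*Proof.* For the first claim let $M\to\infty$ sufficiently slowly in (3.3). For the second, let $\ell$ be a large multiple of $\sqrt{n\log n}$. □

Absolute regularity alone gives a result without rates.

**Theorem 3.2.** *Let $X$ be absolutely regular. If its state space is countable, then $d_n(m(n))\to0$ for some $m(n)=o(n)$. If $X$ is real-valued, some locally dependent array satisfies $\max_{i\le n}|X_i-X_{n,i}|\to_p0$.*

*Proof.* Suppose the state space is countable. We first show that $\mathcal L(X)$ is absolutely continuous with respect to $\mathcal L(X_{\le0})\otimes\mathcal L(X_{>0})$. This property is familiar for weak Bernoulli processes; cf. Ledrappier [10].

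Let $N$ be null for the product. For a word $z$ of length $k$, let $N_z$ consist of the pairs $(p,f)$ with $(p,z,f)\in N$ and $\mathbf P\{(X_1,\dots,X_k)=z\mid X_{>k}=f\}>0$. Each $N_z$ is null for $\mathcal L(X_{\le0})\otimes\mathcal L(X_{>k})$. As there are countably many words,

$$\mathbf P\{X\in N\}\le\mathbf P\Big\{(X_{\le0},X_{>k})\in\bigcup_zN_z\Big\}\le\beta(k+1)\to0 .$$

Martingale convergence in $L^1$, applied to the resulting density under the product law, now gives

$$\tau_\ell:=\mathbf E\|\mathcal L(X_{>0}\mid X_{\le0})-\mathcal L(X_{>0}\mid X_{1-\ell},\dots,X_0)\|\to0 .$$

Consider $2M+1$ consecutive blocks of length $\ell$. Their law is within $2M\tau_\ell$ of the Markov chain with the same laws of adjacent pairs. In that chain, blocks 1 and 3 are within $\tau_\ell+\beta(\ell)$ of independence. The odd blocks are therefore within $M(\tau_\ell+\beta(\ell))$ of being i.i.d.

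Replace the odd blocks by i.i.d. ones. Then draw the even blocks independently from their conditional laws given their two neighbours, using an arbitrary law for impossible pairs. The result has order $3\ell$, so

$$d_n(3\ell)\le3M\tau_\ell+M\beta(\ell),\qquad n\le(2M+1)\ell .$$

Take $\ell=\lceil n/M\rceil$ and let $M\to\infty$ slowly. For real $X$, apply this result to $\lfloor rX_i\rfloor/r$ and let $r\to\infty$ slowly. □

## 4. Rapidly Mixing Sequences Far from Local Dependence

The factor $q^n$ in (3.4) looks wasteful. To show that an exponential factor is needed, we build a stationary version of Example 2.1 on a fixed alphabet. The variables $x$ and $y$ become long tables of signs. The dependence between them and the rest of the sample is arranged so that, across a long gap, it is visible only when the two tables are unusually correlated.

**4.1. The construction.** Fix $b\in\{1,2,4,\dots\}$. Let

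$$W_i=(\omega_i,\xi_i,\zeta_i,s_i,u_i,t_i),\qquad i\in\mathbb Z,$$

where $\omega_i\in\{0,1\}$, $\xi_i,\zeta_i\in\{\pm1\}^b$ and $s_i,u_i,t_i\in\{\pm1\}$ are all independent and uniform. A *scale* is a triple $(w,K,L)$ of positive integers such that

$$L\text{ is a power of two},\qquad 2w\le K\le L,\qquad\theta:=L2^{-w-1}\le2^{-9}. \tag{4.1}$$

Fix a scale. A site $c$ is a *mark* if $\omega_c=\dots=\omega_{c+w-1}=0$ and $\omega_{c+w}=1$. This has probability $\theta/L$. The patterns of distinct marks cannot overlap, so two given sites are both marks with probability at most $(\theta/L)^2$. A mark $c$ is

- *left active* if it is the only mark in $[c-3L,c+K]$ and $\omega_{c+K}=1$;
- *right active* if it is the only mark in $[c,c+4L]$ and $\omega_{c+4L}=1$.

Because of the final 1, each event depends only on the $\omega_i$ in the stated interval.

We attach the following objects to every site $c$, mostly suppressing $c$ in the notation. Its *core* is $[c,c+K]$. With $D=bL$, its *tables* $x,y:\{0,\dots,D-1\}\to\{\pm1\}$ list, in order, the signs in the $\xi_i$ for $i\in[c-3L,c-2L)$ and $i\in[c+3L,c+4L)$ respectively.

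For each *level* $v=0,\dots,K$, the odd multiples of $2^v$ fall into $2^v$ residue classes modulo $2^{2v+1}$. For each class, take the coordinatewise product of the $\zeta_i$ with $i$ in the core and $i-c$ in that class; empty products equal 1. Read the resulting $b2^v$ signs as the binary digits of an integer, and reduce it modulo $D$. Call the result $\kappa_v$. Different levels use disjoint sets of $\zeta_i$. Put

$$D_v=\min(2^{b2^v},D),\qquad\rho_v=\frac1{D_v}\sum_{e=0}^{D_v-1}x(e)y(e),$$

and call $v$ *good* if $|\rho_v|\le1/16$. By Hoeffding's inequality [9],

$$\mathbf P\{v\text{ is not good}\}\le2e^{-D_v/512}. \tag{4.2}$$

Next define

$$S_c=\prod_{i=c-3L}^{c-1}s_i,\qquad U_c=\prod_{i=c}^{c+K}u_i,\qquad T_c=\prod_{i=c+K+1}^{c+4L}t_i,$$

$$\chi_c=S_cU_c\prod_{v=0}^Kx(\kappa_v),\qquad\chi'_c=U_cT_c\prod_{v=0}^Ky(\kappa_v).$$

The three *terms* at $c$ are

$$\begin{aligned}
f_c&=\tfrac{15}{16}\,\chi_c\,\mathbf 1\{c\text{ left active}\},\\
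g_c&=\tfrac{15}{16}\,\chi'_c\,\mathbf 1\{c\text{ right active}\},\\
h_c&=\tfrac{15}{16}\,\chi_c\chi'_c\,\{1-\rho_vx(\kappa_v)y(\kappa_v)\}\,\mathbf 1\{c\text{ left and right active}\}.
\end{aligned} \tag{4.3}$$

In the last line $v$ is the smallest good level. If no level is good, the factor containing $\rho_v$ is omitted. The three terms depend only on the $W_i$ in their *ranges*, which are $[c-3L,c+K]$, $[c,c+4L]$, and the union of these intervals.

We allow a single scale, or a sequence of scales $(w_j,K_j,L_j)$ with distinct $w_j$. In the latter case we sum each of $f_c,g_c,h_c$ over the scales. A site is a mark for at most one scale, so at most one scale contributes.

Given $W$, choose independent pairs of signs $(A_c,B_c)$ with

$$\mathbf P\{A_c=\sigma,B_c=\sigma'\mid W\}=\tfrac14(1+\sigma f_c+\sigma'g_c+\sigma\sigma'h_c). \tag{4.4}$$

Nonnegativity needs checking only when $c$ is active on both sides. Then $h_c=\lambda\chi_c\chi'_c$ with $7/8\le\lambda\le1$, and the bracket in (4.4) equals $1-\lambda$ or $1\pm15/8+\lambda$.

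The sequence $Z_i=(W_i,A_i,B_i)$ is stationary, with an alphabet of $2^{2b+6}$ symbols. In the next two lemmas $\beta$ and $d_n$ refer to $Z$.

**4.2. The mixing rate.**

**Lemma 4.1.** *Let $k\ge2$, and let $j$ be a scale such that $4L_r\le k$ for all $r<j$. Then*

$$\beta(3k+1)\le\mathbf 1\{k\le K_j+1\}\exp\Big(-\frac{\min(2^{b\sqrt{k/8}},\,bL_j)}{512}\Big)+3\sum_{r>j}\theta_r\Big(7+\frac k{L_r}\Big). \tag{4.5}$$

*Proof.* Let $G=(k,2k]$. Define $\widetilde Z$ like $Z$, but delete, at every scale, each term whose range meets $G$. Formula (4.4) remains nonnegative, since $h_c$ is deleted exactly when at least one of $f_c,g_c$ is.

The remaining terms at sites $c\le0$ depend only on $W_{\le k}$, and those at sites $c>3k$ only on $W_{>2k}$. Thus $\widetilde Z_{\le0}$ and $\widetilde Z_{>3k}$ are independent. It follows that $\beta(3k+1)$ is at most three times the distance between the laws of $Z$ and $\widetilde Z$ outside $[1,3k]$.

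Let $\mathcal H$ be generated by all $\omega_i$, all $\xi_i$, and the $W_i$ with $i\notin G$. Let $v_0$ be the largest integer with $2^{2v_0+1}\le k$, so that $2^{v_0}>\sqrt{k/8}$. Let $N\in\mathcal H$ be the event that one of the following occurs.

1. At some scale $r>j$ there is a mark $c$ such that the range of $h_c$ meets $G$.
2. At scale $j$ there is a mark whose core contains $G$ and for which $v_0$ is not good.

In case 1 there are $7L_r+k$ possible sites at scale $r$. In case 2 there are at most $L_j$ possible sites, and none if $k>K_j+1$. Marks are independent of tables and $6\theta_j\le1$. Hence, by (4.2), $3\mathbf P(N)$ is at most the right side of (4.5).

It remains to show that off $N$ the two conditional laws given $\mathcal H$ agree outside $[1,3k]$. These laws are determined by the mixed moments of the signs $A_c,B_c$. Each such moment is the conditional mean of a product of terms at distinct sites outside $[1,3k]$. Terms whose ranges avoid $G$ are $\mathcal H$-measurable. So it suffices to show that a nonempty product of nonzero terms, all with ranges meeting $G$, has conditional mean zero.

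Such terms cannot belong to a scale $r<j$, because $4L_r\le k$. Off $N$ they therefore all belong to scale $j$. By the definition of activity, each of the variables $s_i,u_i,t_i,\zeta_i$ enters the nonzero terms of at most one mark of that scale. The terms in the product are thus conditionally independent, and we may treat them separately.

The terms $f_c$ and $g_c$ contain a fair sign $s_i$, $u_i$ or $t_i$ as a factor at every site of their ranges, so their conditional means vanish. The same holds for $h_c$ unless $G$ lies in the core of $c$.

In that last case, since we are off $N$, the smallest good level satisfies $v\le v_0$. Then $h_c$ equals $x(\kappa_v)y(\kappa_v)-\rho_v$ times a factor not involving the $\zeta_i$ of level $v$. Since $G$ meets every residue class modulo $2^{2v+1}$, integrating those $\zeta_i$ that lie in $G$ makes $\kappa_v$ uniform on $\{0,\dots,D_v-1\}$. The conditional mean vanishes by the definition of $\rho_v$. □

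**4.3. The distance to local dependence.**

**Lemma 4.2.** *Let $(w,K,L)$ be one of the scales, and let $m\le K/2$. Then $d_{8L}(m)\ge\theta/256$. Moreover, for every positive integer $R$ and every $n\ge9RL$,*

$$d_n(m)\ge1-2\exp(-2^{-17}R\theta^2)-R\beta(L). \tag{4.6}$$

*Proof.* Let $\mu$ be the law of $Z$ on $[-3L,5L)$, and let $\nu$ be a law of order $m$ on the same configurations. Suppose that $\delta=\|\mu-\nu\|<1/4$. The objects of Section 4.1, at the given scale, are now regarded as functions of the configuration.

Let $\xi_-$ and $\xi_+$ be the strings of the $\xi_i$ on $[-3L,-L)$ and $[3L,5L)$. Under $\mu$ both are uniform on the same set. By (2.2) there is a string $z$ such that

$$\delta_-+\delta_+\le4\delta,\qquad\delta_\pm=\|\mu(\cdot\mid\xi_\pm=z)-\nu(\cdot\mid\xi_\pm=z)\| .$$

Write $\mu_\pm=\mu(\cdot\mid\xi_\pm=z)$. The two conditioning events have positive probability and are independent under $\nu$, so we may define $\nu^*=\nu(\cdot\mid\xi_-=\xi_+=z)$. Since $\nu$ has order $m$, the law $\nu^*$ has three properties.

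(i) On the sites $i<2L$ it is within $\delta_-$ of $\mu_-$.

(ii) On the sites $i\ge0$ it is within $\delta_+$ of $\mu_+$.

(iii) For $c\in[0,L)$, the sites $i\le c+w$ are independent of the sites $i\ge c+K$.

Let $E_c$ be the event that $c$ is the first mark in $[0,L)$. The union of these disjoint events has the same probability $\pi$ under $\mu$, $\mu_-$ and $\mu_+$, and $\pi\ge\theta-\theta^2/2$. Consider

$$\Omega=\bigcup_{0\le c<L}E_c\cap\{\omega_{c+K}=\omega_{c+4L}=1,\ A_cB_cS_cT_c=-1\}.$$

Both $E_c$ and $A_cB_cS_c$ are determined by the sites $i\le c+w$. For either sign $\sigma$, the event $\{\omega_{c+K}=\omega_{c+4L}=1,\ T_c=\sigma\}$ is determined by the sites $i\ge c+K$ and has $\mu_+$-probability $1/8$. By (ii) and (iii),

$$\nu^*(\Omega)\ge(\tfrac18-\delta_+)\,\nu^*\Big(\bigcup_cE_c\Big)\ge\frac\pi8-5\delta . \tag{4.7}$$

On the other hand, under $\nu^*$ the two tables of every $c\in[0,L)$ coincide, so that $\chi_c\chi'_c=S_cT_c$. Therefore $\Omega\subset\Omega_-\cup\Omega_+$ almost surely, where

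$$\Omega_-=\bigcup_cE_c\cap\{\omega_{c+K}=1,\ A_c\chi_c=-1\},\qquad
\Omega_+=\bigcup_cE_c\cap\{\omega_{c+4L}=1,\ B_c\chi'_c=-1\}.$$

The first event is determined by the sites $i<2L$ and the second by the sites $i\ge0$.

For the sequence $Z$, if $c$ is left active then $\mathbf P\{A_c\chi_c=-1\mid W\}=1/32$. On $E_c\cap\{\omega_{c+K}=1\}$, left activity can fail only through a second mark at one of at most $4L$ sites. Hence $\mu_-(\Omega_-)\le\pi/32+4\theta^2$. The same bound holds for $\mu_+(\Omega_+)$. By (i) and (ii),

$$\nu^*(\Omega)\le\frac\pi{16}+8\theta^2+4\delta . \tag{4.8}$$

Comparing (4.7) and (4.8) gives $9\delta\ge\theta(1/16-9\theta)$. Since $\theta\le2^{-9}$, we obtain $\delta\ge\theta/256$.

For (4.6), choose $R$ windows of $8L$ sites in $[1,n]$, separated by gaps of $L$ sites. Let $Y$ have order $m$. Each window carries an event whose probability under $Z$ exceeds that under $Y$ by at least $\theta/256$. The windows are independent under $Y$, and within $R\beta(L)$ of independence under $Z$.

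Count how many of these events occur, and compare the count with the midpoint of its two expectations. By Hoeffding's inequality, under either product law the count falls on the wrong side with probability at most $\exp\{-R(\theta/256)^2/2\}$. This proves (4.6). □

## 5. The Order of the Approximating Array

**Assumption 5.1.** The function $a:\mathbb N\to(0,\infty)$ is such that $a(k)/k$ is nondecreasing and $a(2k)=O(a(k))$. The positive integers $m(n)$ satisfy $m(n)/n\to0$.

In particular, $a$ grows at least linearly and at most polynomially.

**Theorem 5.1.** *Under Assumption 5.1 the following are equivalent.*

(a) *For every finite-valued stationary sequence with $\beta(k)=O(e^{-a(k)})$ there is an integer $C$ such that $d_n(Cm(n))\to0$.*

(b) $\displaystyle\liminf_{n\to\infty}a(m(n))/n>0$.

*If* (b) *fails, there is a stationary sequence on 256 symbols with $\beta(k)=O(e^{-a(k)})$ such that*

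$$\limsup_{n\to\infty}d_n(Cm(n))=1\qquad\text{for every positive integer }C. \tag{5.1}$$

*Proof.* Assume (b), and let $X$ take at most $q\ge2$ values. Since $a(Cm)\ge Ca(m)$, we can choose $C$ so that $\ell=Cm(n)$ satisfies $\beta(\ell)\le q^{-2n}$ for large $n$. Eventually $\ell\le n$, and then $\lceil n/\ell\rceil\le2n/\ell$. So (3.4) gives

$$d_n(2\ell)\le4nq^{-\ell/4}.$$

Because $a$ grows at most polynomially, (b) implies that $\ell$ exceeds a positive power of $n$. This proves (a).

Now suppose that (b) fails. We use Section 4 with $b=1$, so the alphabet has 256 symbols. Let $L(K)$ be the smallest power of two that is at least $\max\{K,512\,a(3K+6)\}$. Then $L(K)=O(a(K))$.

We choose the scales recursively, starting from $L_0=0$ and $\theta_1=2^{-9}$. For $j\ge2$, let $\theta_j$ be a negative integer power of two with

$$\theta_j\le\min\{\theta_{j-1}/2,\ e^{-a(12L_{j-1})}\}. \tag{5.2}$$

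Put $R_j=j/\theta_j^2$. Choose $K_j^0>L_{j-1}$ so large that all $K\ge K_j^0$ satisfy

$$2\log_2(L(K)/\theta_j)\le K,\qquad R_je^{-a(K)}\le1/j .$$

For fixed $j$ we have $L(\max\{K_j^0,2jm(n)\})=O(a(m(n)))$. Since (b) fails, there is an $n_j$ such that

$$K_j=\max\{K_j^0,2jm(n_j)\}\quad\text{and}\quad L_j=L(K_j)\quad\text{satisfy}\quad9R_jL_j\le n_j .$$

Finally put $w_j=\log_2(L_j/\theta_j)-1$. These integers increase strictly, and (4.1) holds.

To check the mixing rate, let $k\ge2$ and apply Lemma 4.1 with the $j$ for which $4L_{j-1}\le k<4L_j$. By the definition of $L(K)$, the first part of (4.5) is at most

$$\exp(-2^{\sqrt{k/8}}/512)+e^{-a(3k+3)}=O(e^{-a(3k+3)}).$$

By (5.2), the second part is at most
$$66\,\theta_{j+1}\le66e^{-a(12L_j)}\le66e^{-a(3k+3)}.$$
As $\beta$ is nonincreasing, $\beta(k)=O(e^{-a(k)})$.

Lemma 4.2 now yields

$$d_{n_j}(jm(n_j))\ge1-2\exp(-2^{-17}j)-O(1/j)\to1 .$$

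Since $d_n(m)$ is nonincreasing in $m$, this proves (5.1). □

**Example 5.1.** Let $a(k)=k^\gamma$ with $\gamma>1$. Every finite-valued stationary sequence with $\beta(k)=O(\exp(-k^\gamma))$ agrees, with probability tending to one, with an array of order $O(n^{1/\gamma})$. No prescribed order $o(n^{1/\gamma})$ works for all such sequences. For comparison, Berbee's coupling needs blocks of length only $O((\log n)^{1/\gamma})$.

**Example 5.2.** For $a(k)=ck$ with any $c>0$, condition (b) always fails. Thus the unspecified order $o(n)$ in Theorem 3.2 cannot be improved, even for exponentially mixing sequences on 256 symbols.

**Remark 5.1.** The sequence in (5.1) depends on $m(\cdot)$, and the failure is shown along a subsequence of sample sizes. Along that subsequence, its law is asymptotically singular to that of every array of order $O(m(n))$.

**Remark 5.2.** We do not know whether the order $\sqrt{n\log n}$ in Corollary 3.1 is best possible.

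## 6. Application to Real-Valued Sequences

We return to criterion (1.1). Recording one observation with precision $n^{-\varepsilon}$ takes of the order of $\log n$ bits. This moves the threshold from exponential to factorial mixing.

**Theorem 6.1.** (a) *Let $X$ be a real stationary sequence with $\mathbf E|X_0|^p<\infty$ for some $p>0$. If $\beta(k)=O(k^{-Ck})$ for every $C>0$, then there is a locally dependent array satisfying* (1.1) *for every $\varepsilon>0$.*

(b) *For every $C>0$ there is a stationary sequence with values in the unit interval and $\beta(k)=O(k^{-Ck})$ for which no locally dependent array satisfies* (1.1), *whatever the value of $\varepsilon>0$.*

*Proof.* (a) Fix a positive integer $M$. Truncate the $X_i$ at $\pm n^{2/p}$ and round them to multiples of $n^{-M}$. With probability tending to one, this moves none of $X_1,\dots,X_n$ by more than $n^{-M}$.

The new sequence takes $q=n^{O(1)}$ values, and its mixing coefficients do not exceed those of $X$. With $\ell=\lceil n/M\rceil$, the hypothesis gives $q^n\beta(\ell)\to0$. By (3.4), the rounded sample agrees with a row of order $2\ell$ with probability tending to one. Now let $M\to\infty$ sufficiently slowly.

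(b) We superpose independent finitely dependent sequences, a familiar device in the construction of mixing examples. Let $r_1,r_2,\dots$ be positive integers in which every positive integer occurs infinitely often. Let $\lambda(r)$ be a power of two that is at least $512(8C+1)r$.

Take independent sequences $Z^{(j)}$ from Section 4, each with a single scale, with parameters

$$b=b_j,\qquad K_j=2^{r_jb_j},\qquad L_j=\lambda(r_j)K_j,\qquad w_j=\log_2L_j+8 .$$

Thus $\theta=2^{-9}$ for every $j$. Choose the increasing powers of two $b_j$ so large that $K_j\ge2w_j$ and

$$Q_j:=\prod_{i\le j}2^{2b_i+7}\le2^{3b_j}=K_j^{3/r_j}. \tag{6.1}$$

Number the symbols of $Z^{(j)}$ from $0$ to $2^{2b_j+6}-1$, and put

$$X_i=\sum_{j\ge1}2Z_i^{(j)}/Q_j .$$

Then $0\le X_i\le1$, and two such sums with different $j$-th digits differ by at least $1/Q_j$. Hence there is a Borel map $\Pi_j$ such that $\Pi_j(y)=Z_i^{(j)}$ whenever $|y-X_i|<1/(2Q_j)$.

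Write $a(k)=Ck\log k$. By the choice of $\lambda$,

$$b_jL_j/512\ge(8C+1)K_j\log_2K_j\ge a(3K_j+6)+K_j .$$

Total variation distance is subadditive over products, so the coefficient $\beta$ of $X$ is at most the sum of those of the $Z^{(j)}$. For $k\ge8$ we have $2^{b\sqrt{k/8}}\ge b\,2^{\sqrt{k/8}}$. Lemma 4.1 therefore gives

$$\beta(3k+1)\le\sum_j\exp(-b_j2^{\sqrt{k/8}}/512)+e^{-a(3k+3)}\sum_je^{-K_j}=O(e^{-a(3k+3)}).$$

Thus $\beta(k)=O(k^{-Ck})$.

Suppose that an array of order $m(n)=o(n)$ satisfies (1.1). Fix an integer $r>3/\varepsilon$ and an integer $R$ with $2\exp(-2^{-35}R)\le1/4$. Let $j\to\infty$ through the indices with $r_j=r$, and take
$$n=9RL_j=9R\lambda(r)K_j.$$
Eventually $m(n)\le K_j/2$ and, by (6.1), $n^{-\varepsilon}<1/(2Q_j)$. The vector $(\Pi_j(X_{n,i}))_{i\le n}$ then has order $m(n)$, and it equals $(Z_i^{(j)})_{i\le n}$ with probability tending to one.

However, Lemma 4.1 shows that the coefficient of $Z^{(j)}$ at lag $L_j\ge3K_j+7$ is zero. By (4.6), the two vectors differ with probability at least $3/4$. This contradiction completes the proof. □

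**Remark 6.1.** The sequences in part (b) still admit approximations with uniform error $o_p(1)$, by Theorem 3.2. What fails is every polynomial rate for that error. By Corollary 3.1, this cannot happen under $\psi$-mixing, however slowly $\psi(k)$ decreases.
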